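# Measurements vs. Amplitudes: Compressed Sensing meets Interference Alignment

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how many noisy linear measurements must be spent on the small spikes of a sparse signal when only the large spikes are wanted. We consider i.i.d. signals with finitely many amplitudes, in the limit of vanishing sparsity rate and high SNR, and we optimize over all measurement matrices. When larger amplitudes are no more frequent than smaller ones, we find the exact first-order tradeoff between measurements and squared error for almost every choice of amplitudes. All the discarded spikes together cost as much as one extra amplitude class. The optimal matrices use interference alignment and can beat Gaussian matrices by an arbitrarily large factor. For two amplitudes the formula holds at every irrational amplitude ratio. In an explicit parameter range it fails at every rational ratio $u/v$, by a relative amount of order $1/\log v$.**

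## I. Introduction

Suppose that a signal $\mathbf X$ of length $n$ has about $k\ll n$ spikes, and that we observe $m$ measurements $\mathbf Y=\mathbf{\Phi X}+\mathbf Z$ in white Gaussian noise. Sarvotham, Baron, and Baraniuk [1] regarded each measurement as one use of a Gaussian channel. They concluded that distortion $D$ requires
$$\frac mn\ge\frac{2R(D)}{\log(1+\mathrm{SNR})},\tag{1}$$
where $R$ is the rate-distortion function. They evaluated (1) for spikes of one amplitude, and they proposed sparse $\{0,\pm1\}$ (LDPC) matrices for the sake of fast decoding.

Now let the spikes have several amplitudes. A compressor can spend all its bits on the large spikes, and (1) allows a measurement system the same saving. But a column of $\mathbf\Phi$ that responds to a large spike also responds to a small spike in the same position. What must a linear system pay for the spikes that it does not intend to recover?

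Wu and Verdú [2] defined the distortion of the best linear encoder, computed it for Gaussian sources, and noted that no general formula is known. Reeves and Gastpar [3] strengthened (1) for support recovery with arbitrary matrices. Exact answers for sparse signals are known for Gaussian matrices, with one amplitude [4] or finitely many [5]. As the SNR grows, the formula of [5] says that no spike is recovered until all are. One can do better by time sharing, which recovers a fraction of the coordinates and ignores the rest. For linear compression of Bernoulli sources over $\mathbb F_2$ with Hamming loss, time sharing is optimal [6].

We show that the answer here is different. Let $\pi_1\le\dots\le\pi_q$ be the relative frequencies of the amplitudes, from largest magnitude to smallest. Let $k$, $n/k$ and the SNR grow, with $\log\mathrm{SNR}=o(k\log(n/k))$. For almost all amplitudes, the $t<q$ largest classes can be recovered from
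$$m\approx\frac{2\,(\pi_1+\dots+\pi_t+\pi_t)\,k\log(n/k)}{\log(1+\mathrm{SNR})}$$
measurements. This is (1) with the last class counted twice. Time sharing among these schemes, full recovery, and no measurement is optimal among all matrices.

For two amplitudes we obtain two further results. When the large class carries a share of the energy greater than twice its frequency, the optimum at distortions that allow the small class to be discarded is discontinuous at every rational amplitude ratio. In the same case, for almost every ratio and $\mathrm{SNR}\le k^2$, LDPC matrices recover the large class with the optimal number of measurements. Sparsity of $\mathbf\Phi$ is usually studied as a statistical handicap [7], but here it is an advantage.

Our tools come from the interference channel. The monomial construction below is the real version [9] of interference alignment [8]. Discontinuity at rational channel gains was discovered by Etkin and Ordentlich [10] and studied through entropy inequalities in [11], [12]. What is new is the appearance of these effects for a single signal and a single matrix, together with a matching converse.

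Section II fixes the model and Section III proves the main result. Section IV gives examples and treats rational ratios. Section V compares LDPC and Gaussian matrices, and Section VI concludes.

## II. Set up

### A. Notation and preliminaries

Logarithms are natural unless a base is shown. Fix $q\ge2$ distinct nonzero amplitudes with $|a_1|\ge\dots\ge|a_q|$, and positive probabilities $\pi_1,\dots,\pi_q$ that sum to one. The entries of $\mathbf X$ are i.i.d., with
$$\Pr(X_i=a_j)=p\pi_j,\qquad \Pr(X_i=0)=1-p,\qquad p=k/n.$$
We write $\mathbf X=\sum_ja_j\mathbf X_j$, where $\mathbf X_j\in\{0,1\}^n$ marks the spikes of *class* $j$. Put
$$L=\log\frac nk,\quad\sigma^2=\sum_j\pi_ja_j^2,\quad w_j=\frac{\pi_ja_j^2}{\sigma^2},\quad\Pi_t=\sum_{j\le t}\pi_j,\quad D_t=\sum_{j>t}w_j.$$
Thus $D_t$ is the distortion left after the first $t$ classes are recovered. Multiplying all amplitudes by a constant does not change the problem.

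We call the amplitudes *generic* if, for each $t<q$, the numbers $a_1,\dots,a_t,a_q$ are linearly independent over the field $\mathbb Q(a_{t+1}/a_q,\dots,a_{q-1}/a_q)$. This holds when the ratios $a_j/a_q$, $j<q$, are algebraically independent, and hence for almost all amplitudes. For $q=2$ it says that $a_1/a_2$ is irrational.

### B. Measurement and reconstruction

We observe $\mathbf Y=\mathbf{\Phi X}+\mathbf Z$, where $\mathbf Z\sim\mathcal N(0,I_m)$ and $E\|\mathbf{\Phi X}\|^2\le m\,\mathrm{SNR}$. The matrix may be designed for the signal statistics. The decoder knows both, and its complexity is unrestricted. All limits are taken along an arbitrary sequence with
$$k\to\infty,\qquad n/k\to\infty,\qquad\mathrm{SNR}\to\infty,\qquad\log\mathrm{SNR}=o(kL).\tag{2}$$

### C. Measurement and reconstruction quality

The distortion of an estimate is $\mathcal E=E\|\mathbf X-\widehat{\mathbf X}\|^2/(k\sigma^2)$. The *cost* of $m$ measurements is their capacity in units of $kL$:
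$$c=\frac{m\log(1+\mathrm{SNR})}{2kL}.$$
For $0<D<1$, let $\underline c(D)$ and $\overline c(D)$ be the lower and upper limits of the least cost at which some matrix and decoder attain $\mathcal E\le D$.

Let $R_0$ be the piecewise linear function through the points $(D_t,\Pi_t)$, $0\le t\le q$. We will see that $nR(D)=(R_0(D)+o(1))kL$, so (1) reads $\underline c\ge R_0$. Let $R_1$ be the lower convex envelope of the points
$$(1,0),\qquad(0,1),\qquad\Big(D_t,\ \Pi_t+\max_{j\le t}\pi_j\Big)\quad(1\le t<q).\tag{3}$$

## III. The optimal number of measurements

### A. Approach

The amplitude classes behave like users of a multiple access channel who must share one codebook, the columns of $\mathbf\Phi$. A codebook that resolves a class of frequency $\pi_t$ also lets every more frequent class put $\pi_tkL$ nats into the measurements, wanted or not. This gives the lower bound. For the upper bound, we design the codebook so that all unwanted classes put these nats in the same place.

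### B. Main result

*Theorem 1:* Let $0<D<1$ and assume (2).

(a) If $\pi_1\le\dots\le\pi_q$, or if $q=2$, then $\underline c(D)\ge R_1(D)$ for all amplitudes.

(b) If the amplitudes are generic, then $\overline c(D)\le R_1(D)$ for all probabilities.

When both hypotheses hold, the least number of measurements is therefore
$$m=(1+o(1))\,\frac{2R_1(D)\,k\log(n/k)}{\log(1+\mathrm{SNR})}.$$

Two features of $R_1$ follow directly from (3). First, $R_1>R_0$ on $(0,1)$ whenever $|a_1|>|a_q|$, so under the hypothesis of (a) no matrix attains (1). Second, $R_1\le R_0+\max_j\pi_j$, so (1) is nearly attainable when the amplitudes are generic and each is rare.

### C. Proof of Theorem 1(a)

We may assume that the cost is bounded, so that $m=o(kL)$.

For a random vector $\mathbf V\in\mathbb R^m$ independent of $\mathbf Z$, put $J(\mathbf V)=I(\mathbf V;\mathbf V+\mathbf Z)$. For independent $\mathbf V$ and $\mathbf W$, the chain rule gives
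$$J(\mathbf V+\mathbf W)-J(\mathbf W)=I(\mathbf V;\mathbf V+\mathbf W+\mathbf Z).\tag{4}$$
By data processing, this quantity can only decrease when a further independent vector is added to $\mathbf W$. We also have
$$|J(a\mathbf V)-J(\mathbf V)|\le m\,\big|\log|a|\big|\qquad(a\ne0).\tag{5}$$
Indeed, $J(-\mathbf V)=J(\mathbf V)$, and for $a\ge1$ we have $J(\mathbf V)\le J(a\mathbf V)$ and $h(a\mathbf V+\mathbf Z)\le h(a\mathbf V+a\mathbf Z)$.

*1) Making the classes independent:* Give each coordinate $i$ its own Poisson process on a unit time interval, with rate $\nu=-\log(1-p)\sim p$. Mark each point independently with a class $j$ drawn from $(\pi_j)$ and a label uniform on $[0,\pi_j]$. Let $X_i$ be the amplitude of the earliest point, or zero if there is none. This produces the correct law for $\mathbf X$.

For an interval $A\subseteq[0,\pi_j]$, let $\mathbf N_j(A)\in\mathbb Z^n$ count the points of class $j$ with label in $A$. Its entries are i.i.d. Poisson with mean $\nu|A|$. Different classes, and disjoint intervals, give independent vectors. Put
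$$\mathbf N_j=\mathbf N_j([0,\pi_j]),\qquad\widetilde{\mathbf X}=\sum_ja_j\mathbf N_j,\qquad\widetilde{\mathbf Y}=\mathbf\Phi\widetilde{\mathbf X}+\mathbf Z.$$
The vectors $\widetilde{\mathbf X}$ and $\mathbf X$ differ only at coordinates with two or more points. Hence $H(\widetilde{\mathbf X}-\mathbf X)=O(np^2L)=o(kL)$. Given this difference, $\mathbf Y$ and $\widetilde{\mathbf Y}$ determine each other. So exchanging them changes any mutual information with the points by $o(kL)$. In particular, the capacity bound of [1] gives
$$F:=\frac{J(\mathbf\Phi\widetilde{\mathbf X})}{kL}\le c+o(1).\tag{6}$$

*2) From distortion to information:* Let $\widehat{\mathbf X}$ be any estimate with $\mathcal E\le D$ that depends on the points only through $\mathbf X$. Define the detection rates
$$r_j=\frac1n\sum_i\Pr\big(|\widehat X_i|\ge1/L\ \big|\ X_i=a_j\big).$$

*Lemma 1:* We have $\sum_jw_jr_j\ge1-D-o(1)$. For each interval $A\subseteq[0,\pi_j]$,
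$$I(\mathbf N_j(A);\widehat{\mathbf X})\ge(|A|r_j-o(1))kL.$$

*Proof:* An undetected spike of class $j$ contributes at least $(|a_j|-1/L)^2$ to the error. This gives the first claim.

Let $S_i$ indicate that entry $i$ of $\mathbf N_j(A)$ is nonzero, and let $T_i$ indicate that $|\widehat X_i|\ge1/L$. A false alarm contributes at least $L^{-2}$ to the error, so $\sum_iET_i=O(kL^2)$. Given its class, the label of the earliest point is independent of $\widehat{\mathbf X}$, so $\sum_iES_iT_i\ge k|A|r_j$.

The Donsker–Varadhan inequality with test function $\theta S_iT_i$, $\theta>0$, yields
$$I(S_i;T_i)\ge\theta\,ES_iT_i-e^\theta\,ES_i\,ET_i.$$
Take $\theta=L-2\log L$. Since $ES_i\le\nu$, the subtracted terms sum to $O(k)$. The $S_i$ are independent, so $I(\mathbf N_j(A);\widehat{\mathbf X})\ge\sum_iI(S_i;T_i)$. $\square$

The lemma also verifies the formula for $R(D)$. It gives $I(\mathbf X;\widehat{\mathbf X})\ge(\sum_j\pi_jr_j-o(1))kL$. The minimum of $\sum_j\pi_jr_j$ subject to $\sum_jw_jr_j\ge1-D$ and $0\le r_j\le1$ is $R_0(D)$. Describing the largest spikes attains this value.

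For an estimate computed from $\mathbf Y$, Lemma 1 implies
$$I(\mathbf N_j(A);\widetilde{\mathbf Y})\ge(|A|r_j-o(1))kL.\tag{7}$$

*3) One codebook for all classes:* Let $f(s)=J(\mathbf{\Phi N})/(kL)$, where $\mathbf N$ has i.i.d. Poisson entries of mean $\nu s$.

*Lemma 2:* The function $f$ is nondecreasing and concave, with $f(0)=0$. For all classes $j$ and $l$,
$$f(s')-f(s)\ge(s'-s)r_j-o(1)\qquad(0\le s\le s'\le\pi_j),\tag{8}$$
$$F\ge f(\pi_l)+\sum_{j\ne l}\pi_jr_j-o(1).\tag{9}$$

*Proof:* By (4), increments of $f$ over intervals of a given length are nonnegative, and they decrease as the interval moves to the right. This proves the first claim.

By (5), inserting the factor $a_j$ in the definition of $f$ changes it by $o(1)$. After this change, (4) shows that the increment in (8) is at least $I(\mathbf N_j((s,s']);\widetilde{\mathbf Y})/(kL)$. Now apply (7).

Finally, (4) gives
$$J(\mathbf\Phi\widetilde{\mathbf X})=J(a_l\mathbf{\Phi N}_l)+I\big((\mathbf N_j)_{j\ne l};\widetilde{\mathbf Y}\big).$$
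By independence, the last term is at least $\sum_{j\ne l}I(\mathbf N_j;\widetilde{\mathbf Y})$. Then (5) and (7) give (9). $\square$

*4) Optimizing the detection rates:* Suppose that $\pi_1\le\dots\le\pi_q$. Fix $\lambda\ge0$ and put
$$g_j=\lambda w_j-\pi_j,\qquad G_t=\sum_{j\le t}g_j,\qquad\mu=\max\Big\{0,\ G_q,\ \max_{1\le t<q}(G_t-\pi_t)\Big\}.$$
The number $\mu$ is the maximum of $\lambda(1-x)-y$ over the points $(x,y)$ in (3). Hence $R_1(D)=\sup_{\lambda\ge0}\{\lambda(1-D)-\mu\}$. By Lemma 1 and (6), it suffices to prove
$$\lambda\sum_jw_jr_j-F\le\mu+o(1).\tag{10}$$

Since $|a_j|$ is nonincreasing, there is an $h$ such that $g_j>0$ exactly for $j\le h$. If $h=q$, then (8) and (9) give $F\ge\sum_j\pi_jr_j-o(1)$, and the left side of (10) is at most $G_q+o(1)$.

Otherwise, choose $l>h$ to minimize $r_l$. Put $\bar r_j=\max\{r_l,r_j,\dots,r_h\}$ for $j\le h$, and $\bar r_j=r_l$ for $j>h$. Let $\pi_0=0$. For each $j\le h$, apply (8) on $[\pi_{j-1},\pi_j]$ with the class that attains $\bar r_j$. Apply it on $[\pi_h,\pi_l]$ with class $l$. Summation by parts gives
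$$f(\pi_l)\ge\pi_lr_l+\sum_{t\le h}\pi_t(\bar r_t-\bar r_{t+1})-o(1).$$
We also have $g_jr_j\le g_j\bar r_j$ for every $j$. By (9), the left side of (10) is therefore at most
$$\sum_{t\le h}(G_t-\pi_t)(\bar r_t-\bar r_{t+1})+G_qr_l+o(1).$$
The weights $\bar r_t-\bar r_{t+1}$ and $r_l$ are nonnegative and sum to $\bar r_1\le1$. This proves (10).

It remains to treat $q=2$ with $\pi_1>\pi_2$. Here (8) and (9) with $l=2$ give $F\ge\pi_1r_1+\pi_2\max(r_1,r_2)-o(1)$. Since $w_1\ge\pi_1$, this is at least $w_1r_1+w_2r_2-o(1)$. Thus $\underline c(D)\ge1-D\ge R_1(D)$. $\square$

### D. Proof of Theorem 1(b)

Put $\mathcal X(\gamma)=\{\mathbf x\in\{0,1\}^n:\|\mathbf x\|^2\le\gamma k+k^{2/3}\}$. Then $\log|\mathcal X(\gamma)|\le(\gamma+o(1))kL$, and $\mathbf X_j\in\mathcal X(\pi_j)$ with probability tending to one.

We construct random matrices that use at most half of the allowed power on average, with decoders whose failure probability tends to zero. By Markov's inequality, some realization meets the power constraint and has vanishing failure probability. All our estimates satisfy $\|\widehat{\mathbf X}\|^2=O(k)$, and $E\|\mathbf X\|^4=O(k^2)$. Failures therefore add only $o(1)$ to the distortion.

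*1) Two building blocks:* The first is a standard union bound, as in [13].

*Lemma 3:* Fix $b,\epsilon,\eta,\kappa>0$. Let $\mathbf V=\mathbf{AX}$, where $\mathbf A$ is independent of $\mathbf X$ and $E\|\mathbf V\|^2\le W$. Let $\mathcal V$ be a set determined by $\mathbf A$, with $\log|\mathcal V|\le(b+o(1))kL$ and $\Pr(\mathbf V\in\mathcal V)\to1$. Let $\mathbf G$ be independent, with i.i.d. $\mathcal N(0,\kappa\,\mathrm{SNR}/W)$ entries and $m\ge2(1+\epsilon)bkL/\log\mathrm{SNR}$ rows. From $\mathbf{GV}+\mathbf Z$ one can find $\widehat{\mathbf V}\in\mathcal V$ such that $\|\widehat{\mathbf V}-\mathbf V\|^2<\eta W$ with probability tending to one.

*Proof:* Output any $\widehat{\mathbf V}\in\mathcal V$ whose image under $\mathbf G$ is within $2\sqrt m$ of the observation. By (2), $m\to\infty$, so $\mathbf V$ qualifies with probability tending to one. Suppose $\|\mathbf V'-\mathbf V\|^2\ge\eta W$. The bound $\Pr(\chi_m^2\le xm)\le(ex)^{m/2}$ gives
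$$\Pr\big(\|\mathbf G(\mathbf V'-\mathbf V)\|^2\le16m\big)\le\Big(\frac{16e}{\kappa\eta\,\mathrm{SNR}}\Big)^{m/2}.$$
The sum of these probabilities over $\mathcal V$ tends to zero. $\square$

In our constructions we take $\kappa=1/2$ and the least admissible $m$. The cost is then $(1+\epsilon)b+o(1)$.

The second block is an LDPC matrix. For an integer $v$ with $v^2\le k/2$, let $\mathbf B$ be an $M\times n$ matrix with i.i.d. entries. Each entry equals $+1$ or $-1$ with probability $v^2/(2k)$ each, and is zero otherwise.

*Lemma 4:* For each $\gamma\in(0,1]$ there is a constant $C_\gamma$ with the following property. Fix $\epsilon\in(0,1)$. Let $v\ge e^{C_\gamma/\epsilon}$, possibly depending on $n$, and let $M\ge(1+\epsilon)\gamma kL/\log v$. Given $\mathbf x\in\mathcal X(\gamma)$, the following holds with probability $1-o(1)$, uniformly in $\mathbf x$. For every $\mathbf x'\in\mathcal X(\gamma)$ with $\|\mathbf x-\mathbf x'\|^2\ge k/v$, more than $\epsilon M/4$ entries of $\mathbf B(\mathbf x-\mathbf x')$ are not divisible by $v$.

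*Proof:* Let $\|\mathbf x-\mathbf x'\|^2=\xi k$. By Fourier inversion modulo $v$, a given entry is divisible by $v$ with probability
$$\theta=\frac1v\sum_{-v/2<s\le v/2}\Big(1-\frac{v^2}k\Big(1-\cos\frac{2\pi s}v\Big)\Big)^{\xi k}\le\frac1v\sum_{s\in\mathbb Z}e^{-8\xi s^2}\le\frac{1+\xi^{-1/2}}v.$$
The probability that $\mathbf x'$ violates the claim is at most $2^M\theta^{(1-\epsilon/4)M}$.

If $\xi\ge\gamma/4$ and $C_\gamma$ is large enough, this is at most $v^{-(1-\epsilon/3)M}\le e^{-(1+\epsilon/3)\gamma kL}$. There are at most $e^{(\gamma+o(1))kL}$ such vectors.

If $1/v\le\xi<\gamma/4$, then $\theta\le2v^{-1/2}$. For large $C_\gamma$ the probability is at most $v^{-M/3}\le e^{-\gamma kL/3}$. There are at most $e^{(\gamma/4+o(1))kL}$ such vectors. A union bound finishes the proof. $\square$

For fixed $v$, Chebyshev's inequality also gives, with probability tending to one,
$$\|\mathbf{BX}_j\|^2\le2Mv^2\quad\text{for all }j.\tag{11}$$

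*2) Aligning the unwanted classes:* Fix $1\le t<q$ and $\epsilon\in(0,1)$. Put $\gamma=\max_{j\le t}\pi_j$, and normalize $a_q=1$.

Let $\Gamma_d\subset\mathbb R$ be the additive group generated by the monomials of degree at most $d$ in $a_{t+1},\dots,a_{q-1}$, including the monomial 1. It is free, of rank $\rho_d\le(d+1)^q$. Since this rank grows only polynomially, we can fix $d$ with $\rho_{d+1}\le(1+\epsilon)\rho_d$. We have $a_j\Gamma_d\subseteq\Gamma_{d+1}$ for $j>t$. By genericity, the sum
$$\Gamma=a_1\Gamma_d\oplus\dots\oplus a_t\Gamma_d\oplus\Gamma_{d+1}$$
is direct. Fix a basis of each summand. For vectors with entries in $\Gamma$, write $\|\cdot\|_\Gamma$ for the Euclidean norm of their integer coordinates.

Let $e_1,\dots,e_\rho$ be a basis of $\Gamma_d$, where $\rho=\rho_d$. Take a large constant $v$, and let $M$ be the least multiple of $\rho$ allowed by Lemma 4. Let $\mathbf T$ be the $(M/\rho)\times M$ block diagonal matrix whose blocks are the row $(e_1,\dots,e_\rho)$. We use $\mathbf\Phi=\mathbf{GTB}$. The input to $\mathbf G$ is
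$$\mathbf V=\mathbf{TBX}=\sum_{j\le t}a_j\mathbf{TBX}_j+\mathbf U,\qquad\mathbf U=\sum_{j>t}a_j\mathbf{TBX}_j\in\Gamma_{d+1}^{M/\rho}.$$
We have $E\|\mathbf V\|^2\le W$ with $W=O(M)$. On the event (11), $\|\mathbf U\|_\Gamma\le Kv\sqrt M$, where $K\ge1$ does not depend on $v$.

Call $(\mathbf x_1,\dots,\mathbf x_t,\mathbf u)$ a *candidate* if

- $\mathbf x_j\in\mathcal X(\pi_j)$ and $\|\mathbf{Bx}_j\|^2\le2Mv^2$ for each $j\le t$;
- $\mathbf u\in\Gamma_{d+1}^{M/\rho}$ and $\|\mathbf u\|_\Gamma\le Kv\sqrt M$.

Its *value* is $\sum_{j\le t}a_j\mathbf{TBx}_j+\mathbf u$. Let $\mathcal V$ be the set of values.

For $r\ge1$, a ball of radius $r\sqrt{M'}$ contains at most $(Cr)^{M'}$ points of $\mathbb Z^{M'}$, where $C$ is an absolute constant. The vector $\mathbf u$ has between $M$ and $(1+\epsilon)M$ integer coordinates. For large $v$ it therefore has at most $v^{(1+\epsilon)^2M}$ possibilities, and
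$$\log|\mathcal V|\le\big(\Pi_t+(1+\epsilon)^3\gamma+o(1)\big)kL.\tag{12}$$

*3) Decoding:* Condition on the events that the true tuple is a candidate and that Lemma 4 holds for $\mathbf X_1,\dots,\mathbf X_t$. Consider a candidate with value $\mathbf V'$ and with $\|\mathbf x_j-\mathbf X_j\|^2\ge k/v$ for some $j\le t$.

By Lemma 4 and the directness of the sum, more than $\epsilon M/(4\rho)$ entries of $\mathbf V'-\mathbf V$ are nonzero. Also $\|\mathbf V'-\mathbf V\|_\Gamma^2=O(M)$. So at least half of these entries have $\Gamma$-norm below a constant. There are only finitely many nonzero elements of $\Gamma$ with such a norm, so their absolute values are bounded away from zero. Hence $\|\mathbf V'-\mathbf V\|^2\ge\eta W$ for some $\eta>0$ independent of $n$.

Apply Lemma 3 with this $\eta$, and choose any candidate whose value is $\widehat{\mathbf V}$. It satisfies $\|\mathbf x_j-\mathbf X_j\|^2<k/v$ for all $j\le t$. The estimate $\sum_{j\le t}a_j\mathbf x_j$ has distortion at most $D_t+O(v^{-1/2})+o(1)$. In view of (12), small $\epsilon$ and large $v$ bring us arbitrarily close to the point $(D_t,\Pi_t+\gamma)$.

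The point $(0,1)$ is approached by Lemma 3 with $\mathbf A=I$ and $b=1$, taking $\mathcal V$ to be the signals whose classes lie in the sets $\mathcal X(\pi_j)$. The point $(1,0)$ needs no measurements. Applying two schemes to complementary blocks of coordinates gives convex combinations. Continuity of $R_1$ completes the proof. $\square$

## IV. Examples

### A. Two amplitudes

Let $q=2$ and $\alpha=a_1/a_2$. If $w_1\le2\pi_1$, then $R_1(D)=1-D$, and time sharing is optimal for every $\alpha$. If $w_1>2\pi_1$, then
$$R_1(D)=\frac{2\pi_1(1-D)}{w_1}=2R_0(D)\qquad(D_1\le D<1).$$
In this range the best matrix needs exactly twice the number of measurements given by (1), for every irrational $\alpha$.

For instance, let $\pi_1=0.01$ and $\alpha=\sqrt{1000}$, so that $D_1\approx0.09$. The limiting costs at distortion $D_1$ are as follows. The Gaussian entry is proved in Section V.

| Bound (1) | Best matrix | Time sharing | Gaussian matrix |
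|---|---|---|---|
| 0.01 | 0.02 | 0.91 | 1 |

Taking $\pi_1\to0$ with $\pi_1\alpha^2$ fixed makes the advantage over time sharing and over Gaussian matrices arbitrarily large.

### B. Rational ratios

*Theorem 2:* Assume (2). Let $q=2$, $w_1>2\pi_1$ and $D_1\le D<1$. Let $\alpha=u/v$ in lowest terms with $v\ge1$, and put $\tau=7\lfloor\log_2|u|\rfloor+7\lfloor\log_2v\rfloor+2$. Then
$$1+\frac{w_1-2\pi_1}{2\tau+2}\ \le\ \frac{\underline c(D)}{R_1(D)}\ \le\ \frac{\overline c(D)}{R_1(D)}\ \le\ 1+\frac K{\log(2v)},$$
where $K$ depends only on $\pi_1$ and an upper bound for $|\alpha|$.

Fix $\pi_1$ and $D$, and let $\alpha$ vary over the open set where $w_1>2\pi_1$ and $D_1<D$. Theorems 1 and 2 show that $\underline c$ and $\overline c$ are continuous at every irrational $\alpha$ in this set and discontinuous at every rational one.

*Proof:* Normalize $a_1=u$ and $a_2=v$.

*1) Lower bound:* We use an inequality of Wu, Shamai, and Verdú [11, Theorem 14]. For independent random elements $\mathbf U_1,\mathbf U_2$ of an abelian group with finite entropies, and nonzero integers $u,v$,
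$$H(u\mathbf U_1+v\mathbf U_2)\le H(\mathbf U_1+\mathbf U_2)+\tau\big[2H(\mathbf U_1+\mathbf U_2)-H(\mathbf U_1)-H(\mathbf U_2)\big].\tag{13}$$

To transfer this to $J$, suppose that $\mathbf U\in\mathbb Z^m$ and that $\|\mathbf V-\mathbf U\|_\infty$ is bounded by a constant. Then $|J(\mathbf V)-H(\mathbf U)|=O(m)$, because
$$J(\mathbf V)\le H(\mathbf U)+I(\mathbf V;\mathbf V+\mathbf Z\mid\mathbf U),\qquad H(\mathbf U)\le J(\mathbf V)+H(\mathbf U-\lfloor\mathbf V+\mathbf Z\rfloor).$$
The first remainder is $O(m)$ by the Gaussian capacity bound. The second is $O(m)$ because the entries are integers with bounded second moments.

In the notation of Section III-C, apply (13) to $\mathbf U_j=\lfloor\mathbf{\Phi N}_j\rfloor$. Omitting $o(1)$ terms from here on, we obtain
$$F\le f(1)+\tau\big[2f(1)-f(\pi_1)-f(\pi_2)\big].$$
Put $g=\pi_2-\pi_1=1-2\pi_1>0$ and $\Delta=f(\pi_2)-f(\pi_1)$. Concavity gives $f(1)-f(\pi_2)\le\pi_1\Delta/g$, so the bracket is at most $\Delta/g$. Now (9) and (8) give, respectively,
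$$\pi_1r_1\le F-f(\pi_2)\le(\tau+1)\frac\Delta g,\qquad r_2\le\frac\Delta g.$$
Since $1-D\le\max(r_1,r_2)$, it follows that $\Delta/g\ge\pi_1(1-D)/(\tau+1)$.

On the other hand, Lemma 2 gives $F\ge2\pi_1r_1+\Delta$. Lemma 1 gives $R_1(D)\le2\pi_1r_1+2\pi_1w_2\Delta/(w_1g)$. Since $w_1g-2\pi_1w_2=w_1-2\pi_1$, we conclude that
$$F-R_1(D)\ge\frac{w_1-2\pi_1}{w_1}\cdot\frac\Delta g\ge\frac{w_1-2\pi_1}{2\tau+2}\,R_1(D).$$
The lower bound follows from (6).

*2) Upper bound:* For bounded $v$, the time-sharing cost $1-D$ is sufficient. For large $v$, take $\gamma=\pi_1$ and $\epsilon=C_\gamma/\log v$. Let $\mathbf B$ be as in Lemma 4, with the least allowed $M$, and use $\mathbf\Phi=\mathbf{GB}$.

On the event (11), $\mathbf V=u\mathbf{BX}_1+v\mathbf{BX}_2$ is an integer vector of norm at most $3|u|v\sqrt M$. There are at most $(3C|u|v)^M$ such vectors. Lemma 3 finds $\widehat{\mathbf V}$ with $\|\widehat{\mathbf V}-\mathbf V\|^2<\epsilon M/8$, at limiting cost
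$$(1+\epsilon)^2\pi_1\frac{\log(3C|u|v)}{\log v}=2\pi_1+O(1/\log v).$$

Choose $\mathbf x\in\mathcal X(\pi_1)$ such that $u\mathbf{Bx}\equiv\widehat{\mathbf V}\pmod v$ in all but at most $\epsilon M/8$ entries. The true vector $\mathbf X_1$ qualifies. Since $u$ is invertible modulo $v$, Lemma 4 gives $\|\mathbf x-\mathbf X_1\|^2<k/v$. The estimate $a_1\mathbf x$ has distortion at most $D_1+O(v^{-1/2})+o(1)$.

Using full recovery on a fraction $O(v^{-1/2})$ of the coordinates brings the distortion below $D_1$. Time sharing with the point $(1,0)$ then gives the bound for all $D\ge D_1$. $\square$

## V. LDPC and Gaussian matrices

### A. LDPC matrices

For two amplitudes, the Gaussian factor in our construction can usually be removed. Call $\alpha$ *Diophantine* if for every $\epsilon>0$ there is a $c_\epsilon>0$ such that $|\alpha x+y|\ge c_\epsilon|x|^{-1-\epsilon}$ for all integers $x\ne0$ and $y$. Almost every real number is Diophantine, and so is every algebraic irrational [14].

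*Theorem 3:* Assume (2). Let $q=2$, let $\alpha$ be Diophantine, and suppose that $\mathrm{SNR}\le k^2$. Fix $\epsilon\in(0,1/8)$ and put $v=\lfloor\mathrm{SNR}^{1/4-\epsilon}\rfloor$. A scalar multiple of a realization of $\mathbf B$ attains distortion $D_1+o(1)$ at cost
$$2\pi_1\frac{1+\epsilon}{1-4\epsilon}+o(1).$$

When $w_1\ge2\pi_1$, this approaches the optimum over all matrices as $\epsilon\to0$. The expected row weight $v^2n/k$ is inversely proportional to the sparsity rate, as recommended in [1]. The theorem identifies a suitable proportionality factor, roughly $\sqrt{\mathrm{SNR}}$.

*Proof:* Let $m=M$ be the least value allowed by Lemma 4 with $\gamma=\pi_1$. This gives the stated cost. Put $\mathbf\Phi=\beta\mathbf B$, where $\beta^2=\mathrm{SNR}/(2\sigma^2v^2)$.

Each measurement has the form $\beta a_2(\alpha x+y)+Z$, where $x$ and $y$ are entries of $\mathbf{BX}_1$ and $\mathbf{BX}_2$. Their second moments are at most $v^2$, so $|x|,|y|\le v\log v$ with probability $1-o(1)$. Distinct integer pairs in this range give noiseless measurements separated by at least a constant times
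$$\beta\,(v\log v)^{-1-\epsilon}=\mathrm{SNR}^{7\epsilon/4+\epsilon^2-o(1)}\to\infty.$$
Rounding therefore identifies each $x$ with probability $1-o(1)$. By Markov's inequality, at most $\epsilon M/8$ entries of $\mathbf{BX}_1$ are misidentified, with probability tending to one.

Choose $\mathbf x\in\mathcal X(\pi_1)$ so that $\mathbf{Bx}$ matches the rounded values in all but at most $\epsilon M/8$ entries. Lemma 4 gives $\|\mathbf x-\mathbf X_1\|^2<k/v=o(k)$, and we output $a_1\mathbf x$. $\square$

### B. Gaussian matrices

The next statement is the high-SNR form of the results in [4], [5]. We include a proof because those papers assume narrower ranges of $k$.

*Proposition 1:* Assume (2), with arbitrary amplitudes and probabilities. Let $\mathbf\Phi$ have i.i.d. $\mathcal N(0,\mathrm{SNR}/(k\sigma^2))$ entries. If $\limsup c<1$, then the least distortion, averaged over $\mathbf\Phi$, tends to one.

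*Proof:* Parts 1–3 of Section III-C remain valid when informations involving the measurements are conditioned on $\mathbf\Phi$. Suppose that along a subsequence $c\to c_0<1$ and $\mathcal E\le D<1$. By Lemma 1, $\sum_j\pi_jr_j$ is bounded below by some $r>0$. By Lemma 2, $c_0>0$.

Fix $0<\theta<c_0$, and retain only the points of each class $j$ whose label is at most $\theta\pi_j$. The earliest retained points define a signal with $(\theta+o(1))k$ expected spikes. Lemma 3 with $\mathbf A=I$ shows that our matrix recovers this signal with arbitrarily small distortion. Applying (7) to it gives
$$J\Big(\mathbf\Phi\sum_ja_j\mathbf N_j([0,\theta\pi_j])\Big)\ge(\theta-o(1))kL.$$
Now restore the other points. By (4), (6) and (7), $c_0\ge\theta+(1-\theta)r$. Letting $\theta\uparrow c_0$ gives a contradiction. $\square$

## VI. Conclusions

In the sparse high-SNR limit, linear measurements can discard small spikes, but they pay for doing so. For generic amplitudes whose frequencies do not increase with magnitude, the price is exactly one extra class. For two amplitudes with a rational ratio, in the range of Theorem 2, the price is strictly higher.

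The results are first order in the limit (2). Our decoders use exhaustive search and exact knowledge of the amplitudes, and we make no claim about moderate SNR. For three or more generic amplitudes with arbitrary frequencies, we have only located the optimal cost between $R_0$ and $R_1\le R_0+\max_j\pi_j$. Its exact value there, and its exact value at rational ratios in Theorem 2, remain open.

## References

[1] S. Sarvotham, D. Baron, and R. G. Baraniuk, "Measurements vs. bits: Compressed sensing meets information theory," in *Proc. Allerton Conf.*, 2006.

[2] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," *IEEE Trans. Inform. Theory*, vol. 58, 2012.

[3] G. Reeves and M. Gastpar, "Approximate sparsity pattern recovery: Information-theoretic lower bounds," *IEEE Trans. Inform. Theory*, vol. 59, 2013.

[4] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," in *Proc. COLT*, 2019.

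[5] C. Luneau, N. Macris, and J. Barbier, "Information theoretic limits of learning a sparse rule," arXiv:2006.11313, 2020.

[6] Y. Wu, "Entropy of Bernoulli measures conditioned on affine subspaces and a problem of Ancheta–Massey," arXiv:2608.22837, 2026.

[7] W. Wang, M. J. Wainwright, and K. Ramchandran, "Information-theoretic limits on sparse signal recovery: Dense versus sparse measurement matrices," *IEEE Trans. Inform. Theory*, vol. 56, 2010.

[8] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the $K$-user interference channel," *IEEE Trans. Inform. Theory*, vol. 54, 2008.

[9] A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali, and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inform. Theory*, vol. 60, 2014.

[10] R. H. Etkin and E. Ordentlich, "The degrees-of-freedom of the $K$-user Gaussian interference channel is discontinuous at rational channel coefficients," *IEEE Trans. Inform. Theory*, vol. 55, 2009.

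[11] Y. Wu, S. Shamai (Shitz), and S. Verdú, "Information dimension and the degrees of freedom of the interference channel," *IEEE Trans. Inform. Theory*, vol. 61, 2015.

[12] D. Stotz and H. Bölcskei, "Characterizing degrees of freedom through additive combinatorics," arXiv:1506.01866, 2015.

[13] S. Jalali and A. Maleki, "From compression to compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 40, 2016.

[14] K. F. Roth, "Rational approximations to algebraic numbers," *Mathematika*, vol. 2, 1955.
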